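# Solvability of convex scalar and vector problems under linear perturbations: the Radon–Nikodým property and a Read norm on $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract** In every Banach space, a lower semicontinuous convex problem with a bounded feasible set becomes solvable after a suitable small linear perturbation. We ask whether one perturbation can serve a whole family of such problems: all parameters at which the optimal value function is subdifferentiable, or all weights of a vector problem. For finitely many parameters or objectives, and perturbations given by a single functional, we prove that this is always possible if and only if the decision space has the Radon–Nikodým property. In every other space there is a least-squares problem with one real parameter which, whatever the functional, is solvable only on a parameter set of small measure. There is also a linear bi-objective problem which, whatever the functional, is solvable only for countably many weights. In separable spaces containing $L_1[0,1]$ the obstruction survives small independent perturbations of the objectives: for some equivalent norm, each two-dimensional subspace of the dual contains only countably many lines of norm-attaining functionals. In particular, $L_1[0,1]$ can be renormed to have no proximinal subspace of finite codimension greater than one.

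**Keywords** Differential stability · Optimal value function · Vector optimization · Linear perturbation · Radon–Nikodým property · Read norm

**Mathematics Subject Classification (2020)** 49J53 · 90C31 · 90C29 · 46B22 · 46B03

## 1 Introduction

Differential stability expresses the subgradients of an optimal value function through the data of the problem. When a solution exists, one obtains an exact formula evaluated at that solution. Otherwise one has to intersect $\varepsilon$-subdifferentials along approximate solutions [3, 15]. An and Gutiérrez [2] freed these formulas from qualification conditions. They also treated vector problems, using infimal instead of minimal values because the usual existence hypotheses may fail.

How essential is the lack of solutions? For one convex problem on a bounded set it is inessential. By the theorems of Bishop and Phelps [4] and Brøndsted and Rockafellar [7], a small linear perturbation removes it in every Banach space. The Radon–Nikodým property (RNP) is needed only to make the good perturbations generic [5, 6, 20].

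Differential stability, however, concerns a family of problems, one for each parameter or weight, and the perturbation should be the same for the whole family. Parametric variational principles such as [8] allow it to vary with the parameter.

We determine the decision spaces in which a common perturbation exists. The problems considered are convex and lower semicontinuous, with bounded decision sets and finitely many parameters or objectives. The perturbation is given by one functional $u$.

With the RNP, a generic $u$ works. Without it, one parameter or two linear objectives suffice to defeat every $u$, small or large (Theorems 3 and 4). So this form of the Bishop–Phelps theorem characterizes the RNP. The key is Theorem 1: every space without the RNP contains a nonempty closed bounded convex set whose attaining functionals meet each line of a prescribed direction in a countable set.

One may also perturb each objective by its own functional. This leads to two questions in Banach space theory. Singer [19] asked whether every infinite-dimensional Banach space has a proximinal subspace of codimension two. Godefroy [10] asked whether its norm-attaining functionals contain a two-dimensional subspace. Read [17] and Rmoutil [18] answered both negatively by a renorming of $c_0$.

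Kadets, López, Martín and Werner [11] constructed such *Read norms* on all spaces that contain $c_0$ and have a countable norming set. Martín [14] renormed $c_0$ so that no plane contains three lines of norm-attaining functionals. All Read norms known to us live on spaces containing $c_0$. We construct one on every separable space containing $L_1[0,1]$ (Theorem 5). On $L_1[0,1]$ itself it is the predual of the norm
$$u\mapsto \operatorname*{ess\,sup}_{t\in[0,1]}\Big(|u(t)|+\tfrac t2\|u\|_2\Big).$$

Several ingredients come from earlier work. Step 1 in the proof of Theorem 1 is the argument behind the Bourgain–Stegall theorem that the support functionals of a separable nondentable closed bounded convex set form a meager set [6]. Averaging back an approximate bush comes from [13]. The avoidance of weak\* compact convex sets in Theorem 2 follows the approach of Ghoussoub and Maurey [9] to Stegall's principle. Bending a norm by a compact term is Read's idea, as developed in [11].

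Section 2 fixes the tools, and Section 3 proves the two basic attainment theorems. Sections 4 and 5 apply them to scalar and vector problems. Section 6 deals with independent perturbations of the objectives, and Section 7 records what remains open.

## 2 Preliminaries and Mathematical Tools

Throughout, $Y$ is a real Banach space with closed unit ball $B_Y$, and $|\cdot|$ is the Euclidean norm. For a nonempty bounded set $C\subset Y$ and $u\in Y^*$, put $\sigma_C(u):=\sup_C u$. We write $\mathrm{NA}(C)$ for the set of functionals that attain this supremum.

An equivalent norm with closed unit ball $B$ is a *Read norm* if $\mathrm{NA}(B)$ contains no two-dimensional subspace. A set is *residual* if it contains a countable intersection of dense open sets.

A *slice* of a nonempty closed bounded convex set $P$ is a set
$$S(g,\alpha):=\{y\in P\mid g(y)\ge\sigma_P(g)-\alpha\},\qquad g\in Y^*,\ \alpha>0 .$$
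We allow $g=0$, and we consider each slice together with a pair $(g,\alpha)$ defining it.

We use three known results.

**(T1)** Finite-dimensional spaces have the RNP, and the RNP passes to finite products. A space without the RNP contains a nonempty separable closed bounded convex set whose slices all have diameter greater than some positive constant [6].

**(T2)** (Stegall [20]; see [16, Chapter 5].) Let $C$ be a nonempty closed bounded convex subset of a space with the RNP. Let $g:C\to\mathbb R$ be lower semicontinuous and bounded below. Then there are arbitrarily small functionals $h$ such that all minimizing sequences of $g-h$ on $C$ converge.

**(T3)** (Banach–Mazur–Oxtoby [12, Theorem 8.33].) Two players alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset\cdots$ in a topological space. If the second player has a strategy ensuring $\bigcap_nV_n\subset R$, then $R$ is residual.

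**Lemma 1** *Let $A_0,A_1,E\subset Y$ be nonempty, bounded and convex, and suppose $\sigma_{A_1}(v)<\sigma_{A_0}(v)$. Then every maximizer of $v$ on $\operatorname{cl}(\operatorname{conv}(A_0\cup A_1)+E)$ belongs to $\operatorname{cl}(A_0+E)$.*

*Proof* Write the maximizer as the limit of $(1-\theta_k)a_k+\theta_ka_k'+e_k$, with $a_k\in A_0$, $a_k'\in A_1$, $e_k\in E$ and $\theta_k\in[0,1]$. Applying $v$ gives $\theta_k\to0$. □

**Lemma 2** *In an uncountable indexed family of subsets of $[0,1]$ of positive measure, some three members have an intersection of positive measure.*

*Proof* For some $\eta>0$, infinitely many members have measure at least $\eta$. Take finitely many of them, more than $2/\eta$ in number. The sum of their characteristic functions has integral greater than $2$, so it is at least $3$ on a set of positive measure. □

## 3 Attainment along Families of Functionals

We begin with the obstruction. Its proof uses one real coordinate to record the branch of a tree of slices.

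**Theorem 1** *Suppose that $Y$ lacks the RNP. Let $a\in Y^*\setminus\{0\}$, let $H:=\ker a$, and let $I$ be a nondegenerate compact interval. There are a nonempty bounded convex set $C'\subset a^{-1}(I)$ and $\rho>0$ such that $C:=\operatorname{cl}(C'+\rho B_H)$ satisfies*
$$v\in \mathrm{NA}(C)\ \Longrightarrow\ t\mapsto\sigma_C(v+ta)\ \text{is not differentiable at }0. \tag{1}$$
*Consequently, for every $u\in Y^*$, the set $\{s\in\mathbb R\mid u+sa\in\mathrm{NA}(C)\}$ is countable.*

*Proof* Fix $e\in Y$ with $a(e)=1$. By (T1), $H$ lacks the RNP. Hence there are $\delta>0$ and a separable closed bounded convex set $P\subset H$ whose slices all have diameter greater than $3\delta$. Let $d$ be the diameter of $P$ and let $(z_n)_{n\ge1}$ be dense in $P$. Put $B_n:=z_n+\delta B_Y$.

*Step 1. For each $n$, every slice of $P$ contains a slice disjoint from $B_n$.*

Consider $S(g,\alpha)$ and put $r:=\alpha/(2d)$. If $\|h\|\le r$ and $0<\beta\le\alpha/2$, then $S(g+h,\beta)\subset S(g,\alpha)$. Suppose that all these slices meet $B_n$. Then
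$$\sigma_P(g+h)\le\sigma_P(g)+h(z_n)+r\delta\qquad(\|h\|\le r).$$
For $y\in S(g,r\delta/2)$ it follows that $h(y-z_n)\le 3r\delta/2$ whenever $\|h\|\le r$. Thus $\|y-z_n\|\le3\delta/2$. This slice therefore has diameter at most $3\delta$, a contradiction.

*Step 2. Splitting a point.*

Call a point *$n$-deep* in $S(g,\alpha)$ if it belongs to $S(g,2^{-n}\alpha)$. Let $y$ be $n$-deep in $S=S(g,\alpha)$. Let $A$ be the set of points that are $(n+1)$-deep in some slice contained in $S\setminus B_{n+1}$. By Step 1, $A\neq\emptyset$. We claim that
$$\operatorname{dist}(y,\operatorname{conv}A)\le2^{-n}d. \tag{2}$$

First, $P$ is the closed convex hull of $A\cup(P\setminus S)$. Otherwise, separation would give a slice disjoint from this union. That slice would lie in $S$, and so by Step 1 it would contain a point of $A$.

The set $P\setminus S$ is convex. Hence $y=\lim_k((1-\theta_k)p_k+\theta_kq_k)$ with $p_k\in\operatorname{conv}A$, $q_k\in P\setminus S$ and $\theta_k\in[0,1]$; the second term is absent if $S=P$. Applying $g$ gives $\limsup_k\theta_k\le2^{-n}$, and (2) follows.

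*Step 3. The tree.*

Start with the slice $P=S(0,1)$ and any of its points, and apply (2) repeatedly. We obtain a finitely branching tree. Each node $\nu$, of level $|\nu|=n$, carries a slice $S_\nu$ and a point $y_\nu$ that is $n$-deep in it. Its children $\tau$ carry weights $w_\tau\ge0$ with sum $1$, and
$$S_\tau\subset S_\nu\setminus B_{n+1},\qquad \Big\|y_\nu-\sum_\tau w_\tau y_\tau\Big\|\le2^{1-n}d .$$

Assign the interval $I$ to the root. Assign to the children of $\nu$ pairwise disjoint nondegenerate compact subintervals of $I_\nu$, each of at most half its length. Choose $t_\nu\in I_\nu$.

For $k\ge|\nu|$, average the points $y_\tau+t_\tau e$ over the descendants $\tau$ of $\nu$ of level $k$. Use as weights the products of the weights along the paths from $\nu$. Consecutive averages differ by $O(2^{-k})$, so they converge to a point $c_\nu$. We have
$$c_\nu\in S_\nu+I_\nu e,\qquad c_\nu=\sum_{\tau\text{ child of }\nu}w_\tau c_\tau .$$

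Let $C_\nu$ be the closed convex hull of the points $c_\tau$, where $\tau$ is $\nu$ or a descendant of $\nu$. Then $C_\nu\subset S_\nu+I_\nu e$. Let $C'$ be the set corresponding to the root. For every $n$,
$$C'=\operatorname{cl}\operatorname{conv}\bigcup_{|\nu|=n}C_\nu . \tag{3}$$
Finally, put $\rho:=\delta/3$.

*Step 4. Proof of (1).*

Suppose that $v$ attains its supremum on $C$ at $y_0$, and that $t\mapsto\sigma_C(v+ta)$ is differentiable at $0$. Since $a$ vanishes on $B_H$, the function $\gamma(t):=\sigma_{C'}(v+ta)$ is also differentiable at $0$.

Fix $n\ge1$. By (3), $\gamma$ is the maximum of the functions $\gamma_\nu(t):=\sigma_{C_\nu}(v+ta)$ with $|\nu|=n$. All subgradients of $\gamma_\nu$ lie in $I_\nu$. If $\gamma_\nu(0)=\gamma(0)$, then a subgradient of $\gamma_\nu$ at $0$ is also a subgradient of $\gamma$ at $0$, so $\gamma'(0)\in I_\nu$.

The intervals of level $n$ are disjoint. Therefore exactly one node $\nu$ of level $n$ satisfies $\gamma_\nu(0)=\gamma(0)$. By Lemma 1, $y_0\in\operatorname{cl}(C_\nu+\rho B_H)$. Thus
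$$y:=y_0-a(y_0)e\in\operatorname{cl}(S_\nu+\rho B_H).$$

Since $S_\nu$ misses $B_n$, we obtain $\|y-z_n\|\ge2\delta/3$, and this holds for every $n$. But $\operatorname{dist}(y,P)\le\delta/3$ and $(z_n)$ is dense in $P$. This contradiction proves (1).

The last assertion follows because a finite convex function on $\mathbb R$ is differentiable outside a countable set. □

The next theorem shows that the hypothesis of Theorem 1 cannot be weakened.

**Theorem 2** *Suppose that $Y$ has the RNP, and let $C\subset Y\times\mathbb R^d$ be nonempty, closed, bounded and convex. Then the functionals $u\in Y^*$ with the following property form a residual set.*

*If $e^*\in\mathbb R^d$, if $(y_j,e_j)$ is a maximizing sequence of $(u,e^*)$ on $C$, and if $e_j\to e$, then there is $y\in Y$ with $(y,e)\in C$ and $u(y)=\lim_ju(y_j)$.*

*Proof* Give $W:=Y\times\mathbb R^d$ the norm $\|y\|+|e|$. Let $Q$ be the weak\* closure of $C$ in $W^{**}$. Continuous affine functions on $W$ are extended weak\* continuously to $W^{**}$.

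For $u\in Y^*$ and $k\in\mathbb N$, let $F(u,k)$ be the set of points of $Q$ that maximize $(u,e^*)$ on $Q$ for some $|e^*|\le k$. This set is weak\* compact. For a weak\* compact set $K\subset Q$, put
$$O(K,k):=\{u\in Y^*\mid F(u,k)\cap K=\emptyset\}.$$
This set is open. Indeed, for $K\ne\emptyset$ it is defined by the inequality
$$\min_{|e^*|\le k}\big(\sigma_C(u,e^*)-\max\nolimits_K(u,e^*)\big)>0.$$

*Step 1. If $K$ is convex and $\operatorname{dist}(K,C)>\gamma>0$, then $O(K,k)$ is dense.*

We may assume $K\neq\emptyset$. Fix $u\in Y^*$ and $t\in(0,1]$. By compactness, there is a finite set $A\subset C$ such that
$$\max\nolimits_A(u,e^*)>\sigma_C(u,e^*)-t\gamma\qquad(|e^*|\le k+1).$$

The weak\* compact convex set $\operatorname{conv}A-K$ misses $\gamma B_{W^{**}}$. Hence some $(h,h')\in W^*$ of norm one satisfies $(h,h')(c-\xi)>\gamma$ for all $c\in A$ and $\xi\in K$.

Given $|e^*|\le k$, let $c$ maximize $(u,e^*-th')$ on $A$. For every $\xi\in K$,
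$$(u+th,e^*)(c-\xi)=(u,e^*-th')(c-\xi)+t(h,h')(c-\xi)>0 .$$
Therefore $u+th\in O(K,k)$.

*Step 2. For each $m\in\mathbb N$ there is a well-ordered family $(\ell_\alpha)_{\alpha\le\kappa}$ of $1$-Lipschitz affine functions on $W$, with $\ell_0=0$ and $\ell_\kappa=1$, such that the sets*
$$S_\alpha:=\{c\in C\mid \ell_\alpha(c)>\sup\nolimits_{\beta<\alpha}\ell_\beta(c)\}\qquad(0<\alpha\le\kappa)$$
*have diameter at most $1/m$.*

Suppose that $\ell_\beta$ is defined for $\beta<\alpha$, and let $g:=\sup_{\beta<\alpha}\ell_\beta$. If $g\ge1$ on $C$, put $\kappa:=\alpha$ and $\ell_\kappa:=1$. Then $S_\kappa$ is empty.

Otherwise $g$ is finite and $1$-Lipschitz. By (T2), there are $h\in B_{W^*}$ and $r\in\mathbb R$ such that $\{c\in C\mid g(c)-h(c)<r\}$ is nonempty and has diameter at most $1/m$. Put $\ell_\alpha:=h+r$. This function differs from all the earlier ones, so the process terminates.

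*Step 3. The sets to be avoided.*

Let $\mathcal I$ be the disjoint union, over $m$, of the sets of nonzero indices of these families. For $i\in\mathcal I$, let $m(i)$ be the number of its family. Write $j\prec i$ if $j$ precedes $i$ in that family. Choose $c_i\in S_i$, or any $c_i\in C$ if $S_i$ is empty.

For $i\in\mathcal I$, $g\in B_{W^*}$, $k\in\mathbb N$ and a set $J$ of predecessors of $i$, define
$$K^J(i,g,k):=\{\xi\in Q\mid \ell_i(\xi)\ge1/k,\ \ g(\xi-c_i)\ge2/m(i),\ \ \ell_j(\xi)\le0\ \ \forall j\in J\}.$$
We omit the superscript when $J$ consists of all predecessors.

The set $K(i,g,k)$ is at a positive distance from $C$. Indeed, suppose that $\xi\in K(i,g,k)$ and $c\in C$ satisfy $\|\xi-c\|<\min\{1/(2k),1/m(i)\}$. Then $\ell_i(c)>1/(2k)$, while $\ell_j(c)\le1/(2k)$ for $j\prec i$. Hence $c\in S_i$. This gives $\|\xi-c_i\|<2/m(i)$, a contradiction.

By Step 1, $O(K(i,g,k),k)$ is dense. If $u$ belongs to it, then the compactness of $F(u,k)$ gives a finite set $J$ with $u\in O(K^J(i,g,k),k)$.

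*Step 4. The strategy.*

We play second in the game of (T3), and maintain increasing finite sets $\mathcal I_n\subset\mathcal I$ and $G_n=-G_n\subset B_{W^*}$. Initially, $\mathcal I_1$ consists of the last index of the first family. The set $G_1$ consists of the coordinate functionals of $\mathbb R^d$ and their negatives.

Given $U_n$, choose $u_n\in U_n$ that lies in $O(K(i,g,k),k)$ for all $i\in\mathcal I_n$, $g\in G_n$ and $k\le n$. For each of these triples, choose a finite set $J$ as in Step 3. Play an open ball $V_n\subset U_n$ with center $u_n$ and radius at most $1/n$, contained in all the corresponding sets $O(K^J(i,g,k),k)$.

To form $\mathcal I_{n+1}$, add these sets $J$ and the last index of family $n+1$. To form $G_{n+1}$, add the following functionals and their negatives: $(u_n,0)/(1+\|u_n\|)$, and a norming functional of $c_i-c_j$ for each pair $i,j\in\mathcal I_{n+1}$.

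Let $u\in\bigcap_nV_n$, so that $u_n\to u$. Let $e^*$ and $(y_j,e_j)$ be as in the statement, and let $\xi$ be a weak\* cluster point of this sequence. Then $\xi\in F(u,k)$ for all large $k$.

For each $m$, let $i_m$ be the first index of family $m$ in $\bigcup_n\mathcal I_n$ with $\ell_{i_m}(\xi)>0$. It exists because the last function of the family equals $1$.

Fix $g\in G:=\bigcup_nG_n$. Choose $k$ with $\xi\in F(u,k)$ and $\ell_{i_m}(\xi)\ge1/k$. The triple $(i_m,g,k)$ was treated in some round, with some set $J$. By the choice of $i_m$, we have $\ell_j(\xi)\le0$ for $j\in J$. Since $\xi\notin K^J(i_m,g,k)$ and $G$ is symmetric,
$$|g(\xi-c_{i_m})|\le2/m\qquad(g\in G,\ m\in\mathbb N).$$

The norming functionals in $G$ now give $\|c_{i_m}-c_{i_{m'}}\|\le2/m+2/m'$. Thus $(c_{i_m})$ converges to a point $c\in C$, and $c$ agrees with $\xi$ on $G$. In particular, $c=(y,e)$ for some $y\in Y$, and $u_n(y)=(u_n,0)(\xi)$ for all $n$. Letting $n\to\infty$ gives $u(y)=\lim_ju(y_j)$. The theorem follows from (T3). □

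The two theorems settle a pointwise form of Godefroy's question.

**Corollary 1** *Let $\dim Y\ge2$. Then $Y$ has the RNP if and only if, for every equivalent norm, each nonzero norm-attaining functional lies in a two-dimensional subspace of norm-attaining functionals.*

*Proof* Suppose that $Y$ has the RNP. Let $B$ be the ball of an equivalent norm, and let $0\neq a\in\mathrm{NA}(B)$. Theorem 2, applied to $\{(y,a(y))\mid y\in B\}$, gives $u\notin\mathbb Ra$ with $u+\mathbb Ra\subset\mathrm{NA}(B)$. Since $\mathrm{NA}(B)$ is invariant under scalar multiplication, it contains the span of $u$ and $a$.

Suppose now that $Y$ lacks the RNP. Fix $a\ne0$ and take $C',\rho,C$ from Theorem 1 with $I=[1,2]$. Choose $p\in Y$ with $a(p)=\sigma_C(a)$, and let $B$ be the closed convex hull of $C\cup(-C)\cup\{p,-p\}$. This bounded symmetric set contains $\rho B_H$ and $\pm p$, so it is the ball of an equivalent norm. Moreover, $a$ attains its norm at $p$.

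Let $u\notin\mathbb Ra$. Choose $c_k\in C'$ such that $a(c_k)\to a(p)$ and $u(c_k)$ converges. Replacing $u$ by $-u$ if necessary, we may assume $\lim_ku(c_k)\ge u(p)$. Then, for every $s$,
$$\sigma_C(u+sa)\ge(u+sa)(p)+\rho\|u|_H\|>(u+sa)(p).$$
For large $s$, the last number is positive, whereas $u+sa$ is negative on $(-C)\cup\{-p\}$. By Lemma 1, for such $s$ any maximizer of $u+sa$ on $B$ lies in $C$. By Theorem 1, a maximizer exists for only countably many of these $s$. □

## 4 Differential Stability of Perturbed Convex Problems

Let $\varphi:\mathbb R^n\times Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. An inclusion constraint with closed convex graph can be absorbed into $\varphi$. For $u\in Y^*$, consider
$$\min\{\varphi(x,y)-u(y)\mid y\in Y\}. \tag{$P_x^u$}$$
Denote its optimal value by $\mu^u(x)$ and its solution set by $M^u(x)$.

By the definitions, $(x^*,u)\in\partial\varphi(x,y)$ if and only if $y\in M^u(x)$ and $x^*\in\partial\mu^u(x)$. Hence the exact formula
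$$\partial\mu^u(x)=\bigcup_{y\in Y}\{x^*\mid(x^*,u)\in\partial\varphi(x,y)\} \tag{4}$$
holds precisely when $\partial\mu^u(x)$ is empty or $(P^u_x)$ is solvable. Formula (4) is the last formula of [2, Theorem 3] with both tolerances set to zero.

**Theorem 3** *The following assertions are equivalent.*

(i) *$Y$ has the RNP.*

(ii) *For every $n$ and every $\varphi$ as above whose domain has a bounded projection on $Y$, the functionals $u$ for which (4) holds at all $x\in\mathbb R^n$ form a residual set. For these $u$, problem $(P_x^u)$ is solvable throughout the relative interior of $\operatorname{dom}\mu^u$.*

(iii) *For every nonempty closed bounded convex set $C\subset Y$ and every $a\in Y^*$, there is at least one $u\in Y^*$ such that*
$$\min\{\tfrac12(x-a(y))^2-u(y)\mid y\in C\} \tag{5}$$
*is solvable for almost every $x\in\mathbb R$.*

*Moreover, suppose that $Y$ lacks the RNP. For each $a\neq0$ and $\varepsilon>0$ there is such a set $C$ with the following property: for every $u\in Y^*$, problem (5) is solvable only on a set of parameters of outer measure at most $\varepsilon$.*

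*Proof* Assume (i). Apply Theorem 2 to each nonempty set
$$C_k:=\{(y,x,r)\mid\varphi(x,y)\le r,\ |(x,r)|\le k\},\qquad k\in\mathbb N,$$
and let $u$ belong to all the resulting residual sets.

Let $x^*\in\partial\mu^u(x)$, and let $(y_j)$ be a minimizing sequence of $(P_x^u)$. The sequence $(y_j)$ is bounded, so we may assume that $r_j:=\varphi(x,y_j)$ converges to a real number $r$. The points $(y_j,x,r_j)$ lie in some $C_k$. On this set,
$$u(y')+\langle x^*,x'\rangle-r'\le\langle x^*,x'\rangle-\mu^u(x')\le\langle x^*,x\rangle-\mu^u(x),$$
and the bound is approached along $(y_j,x,r_j)$.

Theorem 2 gives $y$ with $\varphi(x,y)\le r$ and $u(y)=\lim_ju(y_j)$. Thus $y\in M^u(x)$, which proves (4).

The convex function $\mu^u$ is proper, because $\varphi$ has a continuous affine minorant and the feasible points $y$ form a bounded set. It is therefore subdifferentiable on the relative interior of its domain. This proves (ii).

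Assertion (iii) follows from (ii), since the optimal value of (5) is finite for all $x$.

It remains to prove the last assertion, which also gives (iii)⇒(i). Take $C$ from Theorem 1, with $I$ of length $\varepsilon$. Fix $u$. Let $\Sigma$ be the countable set of points at which $\gamma(s):=\sigma_C(u+sa)$ is not differentiable.

If $y$ solves (5), the first-order optimality condition says that $y$ maximizes $u+sa$ on $C$, where $s:=x-a(y)$. Hence $s\in\Sigma$ and $a(y)\in\partial\gamma(s)$. All parameters at which (5) is solvable therefore belong to
$$\bigcup_{s\in\Sigma}\big(s+\partial\gamma(s)\big).$$
The intervals $\partial\gamma(s)$ lie in $I$ and have disjoint interiors. So this union has measure at most $\varepsilon$. □

## 5 Vector Optimization Problems

Let $D\ne\mathbb R^p$ be a closed convex cone in $\mathbb R^p$, and let $q\in\operatorname{int}D$. Let $S\subset Y$ be nonempty, closed, bounded and convex. Let $f:S\to\mathbb R^p$ be bounded, with closed convex epigraph
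$$\operatorname{epi}f:=\{(y,e)\mid y\in S,\ e-f(y)\in D\}.$$
For $u\in Y^*$, put $f^u:=f-u(\cdot)q$ and consider
$$\operatorname{Min}\{f^u(y)\mid y\in S\}. \tag{$VP^u$}$$

A *weight* is a linear functional $\lambda$ that is nonnegative on $D$ and satisfies $\lambda(q)=1$. We call it *solvable* if $\lambda\circ f^u$ attains its infimum on $S$. Since $f^u(S)$ is bounded, every weight is solvable whenever the upper image $f^u(S)+D$ is closed.

**Theorem 4** *The following assertions are equivalent.*

(i) *$Y$ has the RNP.*

(ii) *For all $p,D,q,S,f$ as above, $f^u(S)+D$ is closed for a residual set of $u\in Y^*$.*

(iii) *For $D=\mathbb R^2_+$, $q=(1,1)$, every $S$ as above and every continuous linear $f:Y\to\mathbb R^2$, there is at least one $u\in Y^*$ for which uncountably many weights are solvable.*

*Proof* Assume (i). Apply Theorem 2 to each nonempty set $C_k:=\{(y,e)\in\operatorname{epi}f\mid|e|\le k\}$, and let $u$ belong to all the resulting residual sets.

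The set $P:=f^u(S)+D$ is convex. Let $z$ be one of its boundary points, and choose $\lambda\ne0$ with $\lambda(z)=\inf_P\lambda$. Then $\lambda$ is nonnegative on $D$, so we may normalize it by $\lambda(q)=1$.

Write $z=\lim_j(e_j-u(y_j)q)$ with $(y_j,e_j)\in\operatorname{epi}f$. The sequence $(e_j)$ is bounded, and we may assume $e_j\to e$. For large $k$, the points $(y_j,e_j)$ form a maximizing sequence on $C_k$ of the functional
$$(y',e')\mapsto u(y')-\lambda(e')=-\lambda(e'-u(y')q).$$
Theorem 2 gives $(y,e)\in\operatorname{epi}f$ with $z=e-u(y)q$. Thus $z\in P$, and (ii) holds.

Clearly (ii) implies (iii).

If (i) fails, take $a\neq0$ and $C$ from Theorem 1. Put $S:=C$ and $f:=(a,-a)$. The weight $(\theta,1-\theta)$ is solvable if and only if $u+(1-2\theta)a\in\mathrm{NA}(C)$. For each $u$, this holds for only countably many $\theta$. Hence (iii) fails. □

**Remark 1** Closedness of the upper image implies the weak domination property for $f^u(S)$, by the proof of [2, Lemma 2(iii)]. Our negative results concern closedness and the solvability of weights. We do not claim that the weaker domination property fails.

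## 6 Independent Perturbations of the Objectives

In Theorem 4, all objectives are perturbed by multiples of one functional. To defeat arbitrary small linear perturbations, one needs the conclusion of Theorem 1 in all directions at once. In $L_1$ this can be achieved explicitly.

**Example 1** Let $Y=L_1[0,1]$ and $0<\varepsilon<1$. Let $B$ be the closure of the convex symmetric set of all functions $f-g+k$ with
$$f,g\ge0,\qquad\int(f+g)\,dt=1,\qquad\|k\|_2\le\varepsilon\int t\,(f+g)\,dt .$$
Then $B_Y\subset B\subset(1+\varepsilon)B_Y$. The dual norm is
$$N(u):=\sigma_B(u)=\operatorname*{ess\,sup}_{t\in[0,1]}\big(|u(t)|+\varepsilon t\|u\|_2\big).$$

Suppose that $u\ne0$ attains its norm at $\lim_n(f_n-g_n+k_n)$. For $\eta>0$, put
$$A_\eta^\pm:=\{t\mid\pm u(t)+\varepsilon t\|u\|_2>N(u)-\eta\}.$$
For small $\eta$ these two sets are disjoint, since $N(u)\ge\|u\|_\infty>\varepsilon\|u\|_2$. By maximality, the mass of $f_n$ outside $A_\eta^+$ and the mass of $g_n$ outside $A^-_\eta$ tend to zero. Hence
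$$\int_{A_\eta^+\cup A_\eta^-}|f_n-g_n|\,dt\to1 .$$

The sequence $(f_n-g_n)$ is the difference of a convergent sequence and an $L_2$-bounded one, so it is uniformly integrable. The measure of $A_\eta^+\cup A_\eta^-$ is therefore bounded away from zero as $\eta\downarrow0$. Thus, for one choice of sign,
$$\pm u(t)+\varepsilon t\|u\|_2=N(u)\quad\text{on a set of positive measure.} \tag{6}$$

Now let $u,v$ be linearly independent, and suppose that $u+sv\in\mathrm{NA}(B)$ for uncountably many $s$. By Lemma 2, three of these functionals satisfy (6) with the same sign on a common set of positive measure. Write them as $u_1$, $u_3$ and $u_2=\theta u_1+(1-\theta)u_3$, with $0<\theta<1$. On the common set,
$$\varepsilon t\,\big(\theta\|u_1\|_2+(1-\theta)\|u_3\|_2-\|u_2\|_2\big)$$
is constant in $t$. This is impossible, because the bracket is positive by strict convexity of $\|\cdot\|_2$. So $B$ is the ball of a Read norm.

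In a larger space, a functional may vanish on the copy of $L_1$, and then the masses $f_n$ and $g_n$ may cancel. We avoid this by replacing the even term $\|u\|_2$ with odd ones. The same argument also covers $c_0$.

**Theorem 5** *Let $Y$ be a separable Banach space.*

(a) *If $Y$ contains an isomorphic copy of $L_1[0,1]$, then it has an equivalent norm for which every two-dimensional subspace of $Y^*$ contains only countably many lines of norm-attaining functionals.*

(b) *If $Y$ contains an isomorphic copy of $c_0$, the same holds with at most two lines.*

*Proof* Let $W$ be $L_1[0,1]$ or $c_0$. Let $J:W\to Y$ be a bounded operator with $\|Jw\|\ge\|w\|$ for all $w$. For $j\ge1$, define $w_j^*\in B_{W^*}$ by
$$w_j^*(t):=t^j\ \text{ in case (a)},\qquad w_j^*:=(2^{-nj})_{n\ge1}\ \text{ in case (b)}.$$
Let $((y_j,z_j))_j$ be dense in $B_Y\times B_Y$, and put
$$\Delta_j:=\operatorname{conv}\{0,y_j,z_j\},\qquad\omega_j(u):=\tfrac12\big(\sigma_{\Delta_j}(u)-\sigma_{\Delta_j}(-u)\big),$$
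$$\psi_u:=J^*u+\sum_j2^{-j}\omega_j(u)\,w_j^*\in W^*\qquad(u\in Y^*).$$

*Step 1. The norm.*

For $w\in B_W$, define
$$K(w):=\sum_j2^{-j}\Big(\frac{1+w_j^*(w)}2\,\Delta_j-\frac{1-w_j^*(w)}2\,\Delta_j\Big).$$
All these sets lie in the compact set $\sum_j2^{-j}\operatorname{conv}(\Delta_j\cup(-\Delta_j))$. The coefficients are nonnegative and affine in $w$, and $K(-w)=-K(w)$. Hence
$$G:=\bigcup_{w\in B_W}\big(Jw+K(w)\big)$$
is bounded, convex and symmetric. So $B:=\operatorname{cl}(G+\frac14B_Y)$ is the ball of an equivalent norm. A direct computation gives
$$\sup_{Jw+K(w)}u=\psi_u(w)+\sum_j2^{-j-1}\big(\sigma_{\Delta_j}(u)+\sigma_{\Delta_j}(-u)\big). \tag{7}$$

*Step 2. If $u\in\mathrm{NA}(B)$, then $\psi_u$ is constant on a set of positive measure in case (a), and finitely supported in case (b).*

We may assume $\psi_u\ne0$. Write a maximizer of $u$ on $B$ as $\lim_n(Jw_n+k_n+\frac14b_n)$, with $w_n\in B_W$, $k_n\in K(w_n)$ and $b_n\in B_Y$. By (7), $\psi_u(w_n)\to\|\psi_u\|$.

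Passing to a subsequence, we may assume that $(k_n)$ converges. After discarding finitely many terms, we then have
$$\|w_n-w_1\|\le\|Jw_n-Jw_1\|\le\tfrac34\qquad\text{for all }n. \tag{8}$$

In case (a), suppose that $|\psi_u|<\|\psi_u\|$ almost everywhere. Choose $\eta>0$ so that the set $A:=\{|\psi_u|>\|\psi_u\|-\eta\}$ satisfies $\int_A|w_1|<1/8$. Since $\psi_u(w_n)\to\|\psi_u\|$, we have $\int_A|w_n|\to1$. This contradicts (8). Hence $\psi_u$ equals $\|\psi_u\|$ or $-\|\psi_u\|$ on a set of positive measure.

In case (b), at each coordinate in the support of $\psi_u$, the coordinates of $w_n$ tend to $1$ or $-1$. By (8), $|w_1|\ge1/4$ on this support. Since $w_1\in c_0$, the support is finite.

*Step 3. Three collinear functionals.*

Let $u_1,u_3$ be linearly independent, and let $u_2=\theta u_1+(1-\theta)u_3$ with $0<\theta<1$. Put
$$\gamma_j:=\theta\,\omega_j(u_1)+(1-\theta)\,\omega_j(u_3)-\omega_j(u_2).$$
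The sequence $(\gamma_j)$ is bounded. We claim that it is not identically zero.

Choose $y,z\in B_Y$ and $c>0$ with $u_1(y)=u_3(z)=c$ and $u_1(z)=u_3(y)=0$. For the triangle $\operatorname{conv}\{0,y,z\}$, the corresponding number is
$$\tfrac c2\big(1-\max\{\theta,1-\theta\}\big)>0.$$
By density and continuity, $\gamma_j>0$ for some $j$.

Thus $h(t):=\sum_{j\ge1}2^{-j}\gamma_jt^j$ is a nonconstant analytic function on $(-2,2)$. It takes each value only finitely many times on $[0,1]$. Since $J^*$ is linear,
$$\theta\psi_{u_1}+(1-\theta)\psi_{u_3}-\psi_{u_2}=\begin{cases}h&\text{in case (a)},\\ (h(2^{-n}))_{n\ge1}&\text{in case (b)}.\end{cases} \tag{9}$$

*Step 4. Conclusion.*

In case (a), suppose that a plane contains uncountably many lines of $\mathrm{NA}(B)$. Then $u+sv\in\mathrm{NA}(B)$ for uncountably many $s$, where $u,v$ is a basis of the plane. By Step 2 and Lemma 2, for three of these functionals the associated functions $\psi$ are constant on a common set of positive measure. This contradicts (9).

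In case (b), three distinct lines in a plane are spanned by functionals $u_1$, $u_3$ and $u_2=(u_1+u_3)/2$. If all three belong to $\mathrm{NA}(B)$, then Step 2 makes the left side of (9) finitely supported. This again is a contradiction. □

Part (b) for $Y=c_0$ is due to Martín [14], and the existence of some Read norm under the hypothesis of (b) is proved in [11]. Part (a) is the new case.

**Corollary 2** *Let $Y$ be separable and contain an isomorphic copy of $L_1[0,1]$. Let $B$ be the ball constructed in Theorem 5(a).*

(i) *For every continuous linear map $T$ from $Y$ onto $\mathbb R^2$, the problem $\operatorname{Min}\{Ty\mid y\in B\}$, ordered by $\mathbb R_+^2$, has only countably many solvable weights. In particular, $T(B)+\mathbb R^2_+$ is not closed, and the same holds for all sufficiently small linear perturbations of $T$.*

(ii) *For the norm with ball $B$, no closed subspace of finite codimension greater than one is proximinal.*

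*Proof* Distinct weights $\lambda$ give distinct lines $\mathbb R(\lambda\circ T)$ in the plane $T^*(\mathbb R^2)$. Also, surjectivity is an open condition. This proves (i).

Let $Z$ be proximinal and of finite codimension. Each functional in $Z^\perp$ attains its norm on $Y/Z$, at a coset of norm one. By proximinality, that coset contains a vector of norm one. Thus $Z^\perp\subset\mathrm{NA}(B)$, and so $\dim Z^\perp\le1$. □

**Remark 2** A Lipschitz-free space lacks the RNP if and only if it contains an isomorphic copy of $L_1[0,1]$ [1]. By Corollary 1 and Theorem 5, a separable Lipschitz-free space of dimension at least two therefore admits a Read norm if and only if it lacks the RNP.

## 7 Conclusions

For lower semicontinuous convex problems with bounded decision sets and finitely many parameters or objectives, the RNP decides whether one linear functional can always restore the exact formulas of differential stability and close the upper image. Without the RNP, some problems keep their empty solution sets under every such perturbation. For them, formulas based on approximate solutions, such as those in [2], cannot be bypassed in this way.

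When the objectives may be perturbed independently, we have proved the negative result only for separable spaces containing $L_1[0,1]$ or $c_0$. We do not know whether every separable space without the RNP admits a Read norm.
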